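\documentclass{article}
\usepackage[vmargin=20mm,hmargin=32mm]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\va{{\bm a}}\def\vb{{\bm b}}\def\ve{{\bm e}}\def\vp{{\bm p}}
\def\vr{{\bm r}}\def\vu{{\bm u}}\def\vv{{\bm v}}\def\vw{{\bm w}}
\def\vx{{\bm x}}\def\vz{{\bm z}}\def\vze{{\bm\zeta}}\def\vxi{{\bm\xi}}
\def\Ab{{\mathbf A}}\def\Ib{{\mathbf I}}\def\Mb{{\mathbf M}}\def\Pb{{\mathbf P}}
\def\Ub{{\mathbf U}}\def\Wb{{\mathbf W}}
\def\RR{{\mathbb R}}\def\Cc{{\mathcal C}}\def\Ec{{\mathcal E}}\def\Fc{{\mathcal F}}

\title{Nonlinear Conjugate Gradient-Style Momentum\\ Has an Escape Velocity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FRGD is gradient descent with a fixed learning rate and the Fletcher--Reeves coefficient as its momentum. Wang and Ye proposed it for training neural networks. We ask what it does near a saddle point, and find that it is ejected along a straight line. From distance $\delta$ it leaves a strict saddle in $\log_2\log(1/\delta)+O(1)$ steps, where any bounded momentum needs $\Omega(\log(1/\delta))$. Unless the line happens to meet another critical point, the iterates then diverge doubly exponentially, even on a coercive loss. Tuning does not help: on low-rank matrix factorization with a small generic initialization, FRGD diverges for \emph{every} learning rate $\alpha>0$. The reason is that FRGD discretizes a frictionless particle in the force field $-\nabla f/\|\nabla f\|^4$, which has a finite escape velocity. The same mechanism yields, for every condition number above one, a smooth strongly convex function on which FRGD diverges for all small learning rates.
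\end{abstract}

\section{Introduction}
Training a model on $N$ samples means minimizing an empirical risk $f(\vw)=\frac1N\sum_{i=1}^N f_i(\vw)$ over $\vw\in\RR^d$. A standard tool is the momentum iteration \cite{polyak}
\begin{equation}\label{eq:mom}
\vr_n=\nabla f(\vw_n),\qquad \vp_n=\vr_n+\beta_n\vp_{n-1},\qquad \vw_{n+1}=\vw_n-\alpha\vp_n,
\end{equation}
with $\vp_0=\vr_0$. For a constant $\beta_n\in[0,1)$ and a coercive loss with Lipschitz gradient, divergence can always be cured by lowering $\alpha$ \cite{zavriev}. To avoid tuning $\beta_n$, Wang and Ye \cite{wy} keep $\alpha$ fixed and use the Fletcher--Reeves coefficient \cite{fr}
\begin{equation}\label{eq:fr}
\beta_n=\|\vr_n\|^2/\|\vr_{n-1}\|^2 .
\end{equation}
They call the method FRGD and report good results for its stochastic version, FRSGD, on deep networks. Their theory gives a residual bound for quadratics, and monotone decay of $\|\vr_n\|$ during the first $O(\alpha^{-1/2})$ steps for strongly convex functions. They remark that a form of the residual bound survives for indefinite Hessians, and they ask whether convergence holds under more general conditions.

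The losses for which the method is intended have saddle points. Training from a small initialization even begins next to one, at the origin. On the way out of a saddle the gradient grows, so $\beta_n>1$, and FRGD has no line search to compensate. This suggests the question studied here: \emph{how does FRGD leave a saddle point, and where does it go afterwards?}

\subsection{Our Contributions}
We answer the question for the discrete algorithm and over the whole range $0<\alpha<\infty$.
\begin{itemize}[leftmargin=*]
\item FRGD has an escape velocity. Above it, the iterates leave along a nearly straight line, and a steeper loss only makes this easier (Theorem~\ref{thm:escape}).
\item Near a strict saddle, FRGD is ejected along a ray determined by the Hessian, the initial direction and $\alpha$. As $\alpha\to0$, the rays that occur at a nondegenerate saddle are exactly the directions of negative curvature (Theorem~\ref{thm:quad}).
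\item The exit takes $\log_2\log(1/\delta)+O(1)$ steps from distance $\delta$. Under mild conditions, FRGD then diverges for all learning rates outside a set whose measure tends to zero with $\delta$ (Theorem~\ref{thm:saddle}). For matrix factorization this set is empty for small $\delta$.
\item Strong convexity does not prevent escape, however close the condition number is to one. In particular, the horizon $\alpha^{-1/2}$ in \cite{wy} has the optimal order (Theorem~\ref{thm:convex}).
\end{itemize}

\subsection{Related Works}
Gradient descent and the heavy-ball method almost surely avoid strict saddles \cite{lee,oneill}, and momentum speeds up the escape \cite{oneill,jin,dixit}. The closest works are those of O'Neill and Wright \cite{oneill}, who compute geometric escape rates on indefinite quadratics, and of Dixit, G\"urb\"uzbalaban and Bajwa \cite{dixit}, who bound exit times beyond quadratics. With bounded momentum, the distance to the saddle grows at most geometrically, so the exit takes $\Omega(\log(1/\delta))$ steps. Normalizing the gradient is a different way around this bound \cite{murray}.

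The heavy-ball method can cycle on strongly convex functions \cite{lessard,goujaud}, but these cycles disappear when the learning rate is lowered. Toint \cite{toint} constructs a smooth function on which fixed-step Adam diverges. In our results one standard loss and one typical starting point defeat all learning rates at once.

With a suitable line search, the Fletcher--Reeves method is a globally convergent descent method \cite{albaali}. Powell \cite{powell} observed that it can retain a poor direction for many steps, and worst-case bounds are given in \cite{dasgupta}. Our mechanism is a fixed-step counterpart of Powell's observation. Conjugate gradient methods with prescribed or constant steps are studied in \cite{sunzhang,dai}, and the later adaptive momentum of \cite{ashb} is clipped below one. We know of no earlier analysis of FRGD near saddle points.

\subsection{Organization}
Section~\ref{sec:alg} rewrites FRGD as a mechanical system. Section~\ref{sec:theory} states the theorems, Section~\ref{sec:examples} applies them to three learning problems, and Section~\ref{sec:end} concludes. The theorems are proved in the appendix.

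\subsection{Notations}
Vectors and matrices are bold, and $\|\cdot\|$ is the Euclidean or spectral norm. Throughout, $h=\sqrt\alpha$. For a unit vector $\ve$ and $0<\epsilon<1$, we use the closed convex cone
\[
\Cc(\ve,\epsilon)=\{t\vx:\ t\ge0,\ \|\vx-\ve\|\le\epsilon\}.
\]
For a symmetric matrix $\Ab$, we write $\Pb_\lambda$ for the projector onto the eigenspace of $\lambda$, and $S_\Ab$ for the unit sphere of the range of $\Ab$. A strict saddle is a critical point whose Hessian has a negative eigenvalue. Null sets refer to Lebesgue or surface measure.

\section{Algorithm: FRGD as a Frictionless Particle}\label{sec:alg}
\subsection{Velocity Form}
FRGD is the iteration \eqref{eq:mom}--\eqref{eq:fr}, stopped if $\vr_n=0$. Define the \emph{velocity} $\vv_n=-h\vp_n/\|\vr_n\|^2$, with $\vv_{-1}=0$. The Fletcher--Reeves coefficients telescope, as has been known since Hestenes and Stiefel \cite{hs}, and the iteration becomes
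\begin{equation}\label{eq:vel}
\vv_n=\vv_{n-1}-h\frac{\vr_n}{\|\vr_n\|^2},\qquad \vw_{n+1}=\vw_n+h\|\vr_n\|^2\vv_n .
\end{equation}
We say that FRGD \emph{explodes} in the direction of a unit vector $\ve$ if it never stops, $\vv_n$ converges to a positive multiple of $\ve$, and
\[
\liminf_{n\to\infty}2^{-n}\log\|\vw_n\|>0 .
\]
In that case $\vw_n/\|\vw_n\|\to\ve$, because each step is a positive multiple of $\vv_n$.

\subsection{The Limiting Flow}
As $h\to0$ with $t=nh$, the iteration \eqref{eq:vel} becomes the \emph{FR flow}
\begin{equation}\label{eq:flow}
\dot\vw=\|\nabla f(\vw)\|^2\vv,\qquad \dot\vv=-\frac{\nabla f(\vw)}{\|\nabla f(\vw)\|^2},\qquad \vv(0)=0 .
\end{equation}
Change time by $d\tau=\|\nabla f\|^2dt$ and write $'$ for $d/d\tau$. Then $\vw'=\vv$ and
\begin{equation}\label{eq:newton}
\vw''=-\frac{\nabla f(\vw)}{\|\nabla f(\vw)\|^4}.
\end{equation}
There is no friction in \eqref{eq:newton}, and the force is \emph{weak} where the gradient is large. A nondegenerate minimizer attracts by an inverse-cube law, and the method converges by colliding with it. A saddle repels by the same law. A particle released at distance $\delta$ from it gains a speed of order $1/\delta$, which forces of order one can hardly deflect.

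\medskip
\noindent{\sc Example 2.1:} Let $f(w)=-w^2/2$, $w_0=\delta$ and $\alpha=1$. Gradient descent doubles $w$ at each step. FRGD produces $\delta,\ 2\delta,\ 8\delta,\ 112\delta,\ 20608\delta,\dots$ The FR flow is $w(t)=\delta/\cos t$. It reaches infinity at time $\pi/2$ for every $\delta$, with final velocity $1/\delta$.

\section{Main Theory}\label{sec:theory}
Our first result needs no convexity, no Lipschitz condition and no limit in $\alpha$.

\begin{theorem}[Escape velocity]\label{thm:escape}
Let $k\ge1$, $V=\|\vv_{k-1}\|>0$, $\ve=\vv_{k-1}/V$ and $0<\epsilon\le\frac12$. Suppose that $\|\nabla f(\vw_k+\vx)\|\ge G(\ve^T\vx)$ for all $\vx\in\Cc(\ve,\epsilon)$, where $G$ is positive and nondecreasing on $[0,\infty)$, and that
\begin{equation}\label{eq:escape}
\frac{3h}{G(0)}+\frac2V\int_0^\infty\frac{ds}{G(s)^3}\le\epsilon V .
\end{equation}
Put $s_n=\ve^T(\vw_n-\vw_k)$. Then for all $n\ge k$,
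\begin{equation}\label{eq:cone}
\vw_n\in\vw_k+\Cc(\ve,\epsilon),\qquad \|\vv_n-\vv_{k-1}\|\le\epsilon V,\qquad s_{n+1}\ge s_n+\tfrac12hVG(s_n)^2 .
\end{equation}
In particular $\|\vw_n\|\to\infty$. If $G$ is affine, FRGD explodes.
\end{theorem}

For $\epsilon=\frac12$ and $h\to0$, condition \eqref{eq:escape} reads $V^2\ge4\int G^{-3}$. In one dimension with $f'(w_k+s)=G(s)$, equation \eqref{eq:newton} conserves $\frac12v^2+\int_0^sG^{-3}$, so the exact threshold is $V^2=2\int G^{-3}$. The theorem thus gives the escape velocity of the flow up to a factor $\sqrt2$.

\subsection{Quadratic Functions}
Let $\Ab$ be symmetric with a negative eigenvalue. It may be singular. Let $\Omega$ be the set of $\vu\in\RR^d$ such that $\Pb_\lambda\vu\ne0$ for some $\lambda<0$. Its complement is a proper subspace.

\begin{theorem}[The exit direction]\label{thm:quad}
Let $f(\vw)=\frac12\vw^T\Ab\vw$, and start from $\vu\in\Omega$.
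\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every $\alpha>0$, FRGD explodes in some direction $\ve(\alpha,\vu)\in S_\Ab$.
\item Let $-\gamma$ be the least eigenvalue with $\Pb_{-\gamma}\vu\neq0$, and let $\theta=\|\Pb_{-\gamma}\Ab\vu\|/\|\Ab\vu\|$. The FR flow reaches infinity at a time
\[
T\le\frac1{\sqrt\gamma}\Big(\frac\pi2+\log\frac1\theta\Big).
\]
Its velocity has a nonzero limit. The direction $\ve(0,\vu)$ of this limit satisfies
\[
\{\ve(0,\vu):\vu\in\Omega\}=\{\ve\in S_\Ab:\ \ve^T\Ab\ve<0\}.
\]
\item Put $\ve(\infty,\vu)=-\Ab\vu/\|\Ab\vu\|$. Then $\ve$ is continuous on $[0,\infty]\times\Omega$. For each eigenvalue $\lambda<0$, the vector $\Pb_\lambda\ve(\alpha,\vu)$ is a positive multiple of $\Pb_\lambda\vu$.
\item There is a finite set $\Fc\subset(0,\infty)$, depending only on $\Ab$, such that for $\alpha\in[0,\infty]\setminus\Fc$ the preimage under $\ve(\alpha,\cdot)$ of every null subset of $S_\Ab$ is null.
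\end{enumerate}
\end{theorem}

Gradient descent with a small step behaves like the power method near a saddle and leaves along the most negative eigenspace. This alignment is a main reason why small initializations work \cite{stoger}. By (b) and (d), FRGD leaves before it can align, and a random start gives an exit direction that has a density.

\subsection{Saddle Points of General Functions}
Let $f\in C^2(\RR^d)$ have a strict saddle $\vw^*$ with Hessian $\Ab$, and assume
\begin{equation}\label{eq:growth}
\liminf_{\|\vw\|\to\infty}\|\nabla f(\vw)\|/\|\vw\|>0 .
\end{equation}
Call $\ve\in S_\Ab$ \emph{blocked} if the ray $\{\vw^*+t\ve:t>0\}$ contains a critical point of $f$. For $\vu\in\Omega$, let
\[
\Ec(\vu)=\{\alpha\in[0,\infty]:\ \ve(\alpha,\vu)\text{ is blocked}\}.
\]

\begin{theorem}[Ejection from saddle points]\label{thm:saddle}
Run FRGD on $f$ from $\vw_0=\vw^*+\delta\vu$, where $\vu\in\Omega$.
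\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $J\subset[0,\infty]$ be compact and disjoint from $\Ec(\vu)$, and let $0<\epsilon<1$. There is $\delta_0>0$ such that FRGD explodes for all $0<\delta<\delta_0$ and all $\alpha\in J\cap(0,\infty)$. Moreover, every iterate lies within distance $\epsilon$ of $\vw^*$ or in $\vw^*+\Cc(\ve(\alpha,\vu),\epsilon)$.
\item Fix $\alpha\in(0,\infty)\setminus\Ec(\vu)$ and $R_*>0$. As $\delta\to0$, the first $n$ with $\|\vw_n-\vw^*\|>R_*$ is $\log_2\log(1/\delta)+O(1)$.
\item Suppose that the blocked directions form a null subset of $S_\Ab$. If $\alpha\in(0,\infty)\setminus\Fc$ and $\vu$ is random with a density, the probability of explosion tends to one as $\delta\to0$. Furthermore, for almost every $\vu$, the set of $\alpha>0$ for which FRGD does not explode has $d\alpha/\alpha$-measure tending to zero as $\delta\to0$.
\item Suppose that $f$ has countably many critical points and $\Ab$ has a repeated negative eigenvalue. Then for almost every $\vu$ there is $\delta_0>0$ such that FRGD explodes for all $0<\delta<\delta_0$ and \emph{all} $\alpha>0$.
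\end{enumerate}
\end{theorem}

The hypothesis of (c) is mild. If $\Ab$ is nonsingular, it holds whenever the critical set is covered by countably many submanifolds of codimension at least two, or lies in a hyperplane through $\vw^*$. In particular, it holds for every Morse function in dimension $d\ge2$. The repeated eigenvalue in (d) arises naturally at the origin of a network with interchangeable hidden units.

\subsection{Strongly Convex Functions}
A strongly convex function has no saddle, but the particle can gain speed by swinging past the minimizer. A slightly noncentral force changes its angular momentum, and nothing damps these changes, so they can add up over many scales.

\begin{theorem}\label{thm:convex}
Let $d\ge2$ and $0<\eta<1$. There are a function $f\in C^\infty(\RR^d)$ with Lipschitz Hessian and $\|\nabla^2f-\Ib\|\le\eta$ everywhere, a nonempty open set $U$, and constants $\alpha_0,C>0$ with the following property. For all $\vw_0\in U$ and $0<\alpha\le\alpha_0$, FRGD explodes, and $\|\vr_n\|>\|\vr_0\|$ for some $n\le C\alpha^{-1/2}$.
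\end{theorem}

Theorem 1 of \cite{wy} gives decay of $\|\vr_n\|$ for $n\le K$ when $\alpha=O(K^{-2})$. By Theorem~\ref{thm:convex}, this relation between $\alpha$ and $K$ can be improved only in its constant, for any condition number above one.

\section{Examples}\label{sec:examples}
\subsection{FRGD Explodes on Matrix Factorization for Every Learning Rate}
Let $f(\Ub)=\frac14\|\Ub\Ub^T-\Mb\|_F^2$, where $\Ub$ has any number of columns and $\Mb$ is symmetric. Suppose that $\Mb$ has eigenvectors $\vxi_1,\vxi_2$ with distinct positive eigenvalues. \emph{If $\vxi_1^T\Ub_0\Ub_0^T\vxi_2\ne0$, there is $\delta_0>0$ such that FRGD started at $\delta\Ub_0$ explodes for all $0<\delta<\delta_0$ and all $\alpha>0$.} A Gaussian $\Ub_0$ satisfies the condition almost surely.

Indeed, $\nabla f=(\Ub\Ub^T-\Mb)\Ub$ grows cubically, so \eqref{eq:growth} holds. The Hessian at the origin is $\Ub\mapsto-\Mb\Ub$. At a critical point, $\Mb\Ub\Ub^T=(\Ub\Ub^T)^2$ is symmetric. Hence $\Mb$ commutes with $\Ub\Ub^T$, and $\vxi_1^T\Ub\Ub^T\vxi_2=0$. By Theorem~\ref{thm:quad}(c), each $\vxi_i^T\ve(\alpha,\Ub_0)$ is a positive multiple of $\vxi_i^T\Ub_0$, so no point of an exit ray satisfies this equation. Thus $\Ec(\Ub_0)$ is empty, and Theorem~\ref{thm:saddle}(a) applies with $J=[0,\infty]$.

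\subsection{FRGD Explodes on Two-Layer Networks}
For data $\vx_i$ with labels $y_i=\pm1$, consider the cross-entropy loss with weight decay,
\[
f(\va,\Wb)=\frac1N\sum_{i=1}^N\log\big(1+e^{-y_i\va^T\tanh(\Wb\vx_i)}\big)+\frac\lambda2\big(\|\va\|^2+\|\Wb\|_F^2\big).
\]
Let $\vb=\frac1{2N}\sum_iy_i\vx_i$ and $0<\lambda<\|\vb\|$. The quadratic part of the data term at the origin is $-\va^T\Wb\vb$. So the Hessian there is nonsingular, and it has the negative eigenvalue $\lambda-\|\vb\|$ once for each hidden unit. The bounds $\|\nabla_\va f-\lambda\va\|\le C$ and $\|\nabla_\Wb f-\lambda\Wb\|_F\le C\|\va\|$ give \eqref{eq:growth}.

At a critical point, the rows of $\Wb$ lie in the span of the data. If the data do not span the input space, all critical points therefore lie in a hyperplane, and Theorem~\ref{thm:saddle}(c) applies. If there are at least two hidden units and the critical points are isolated, Theorem~\ref{thm:saddle}(d) applies, whether or not the data span.

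\subsection{FRGD Explodes on a Support Vector Machine}
The squared hinge loss with one sample,
\[
f(x,y)=\tfrac12(x^2+y^2)+\tfrac{L-1}2\max(0,1-x)^2,
\]
is $1$-strongly convex with an $L$-Lipschitz gradient. \emph{If $L\ge4000$, FRGD started at $(2,2)$ explodes for every $\alpha\le10^{-4}$.} For $L\ge4\cdot10^4$ this covers all $\alpha\le4/L$, and so every learning rate at which some constant momentum is stable at the minimizer.

To see this, let $\ve=-(1,1)/\sqrt2$. While $x\ge1$, we have $\vw_n=-R_n\ve$ and $\vv_n=V_n\ve$, where $R_0=2\sqrt2$, $V_n=V_{n-1}+h/R_n$ and $R_{n+1}=R_n-hR_n^2V_n$. Each such step lowers $R_n$ by at least $2hV_0$, so there is a first $k$ with $R_k<\sqrt2$. Summing
\[
V_n^2-V_{n-1}^2\ge hV_n/R_n=(R_n-R_{n+1})/R_n^3
\]
over $n<k$ gives $V_{k-1}\ge\frac14$. For $\vx\in\Cc(\ve,\frac12)$, we can write $\vw_k+\vx=(1-a,1-b)$ with $0\le b\le4a$ and $\ve^T\vx\le4a$. The gradient there is $(1-La,1-b)$, and
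\[
\sqrt5\,\|\nabla f\|\ge(La-1)+2(1-b)\ge1+(L-8)a .
\]
Take $G(s)=(1+(L-8)s/4)/\sqrt5$ and $\epsilon=\frac12$. The left side of \eqref{eq:escape} is at most $3\sqrt5\,h+80\sqrt5/(L-8)<\frac18$, so Theorem~\ref{thm:escape} applies.

\section{Concluding Remarks}\label{sec:end}
The velocity of FRGD is dominated by the smallest gradients the method has met. This lets it leave a saddle in doubly logarithmic time, and it also prevents it from turning afterwards. A general convergence theorem therefore needs a safeguard, such as a restart, a line search or a cap on $\beta_n$. A small learning rate is not enough.

Our results concern exact gradients. They do not contradict the experiments in \cite{wy}, where mini-batch noise may well keep $\|\vr_n\|$ away from zero. Three questions remain open. How much noise prevents ejection in FRSGD? Is the finite set $\Fc$ always empty? Is there a safeguard that keeps the doubly logarithmic exit time and guarantees convergence?

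\appendix
\section{Proof of Main Theorems}
We use two elementary facts repeatedly.

\emph{Squaring.} Suppose that $\sigma_{n+1}\ge\sigma_n+a\sigma_n^2$ for $n\ge k$, with $a,\sigma_k>0$. Then $a\sigma_n\ge2$ after a number of steps that depends only on a positive lower bound for $a\sigma_k$. From then on, $a\sigma_n$ is at least squared at each step.

\emph{Euler approximation.} Suppose that the FR flow of $f\in C^2$ exists on $[0,t]$ and avoids critical points. Let $h_j\to0$, let $\nabla f_j\to\nabla f$ locally uniformly, and run FRGD on $f_j$ from points tending to $\vw(0)$. Then $(\vw_n,\vv_{n-1})-(\vw(nh_j),\vv(nh_j))\to0$ uniformly for $nh_j\le t$. Indeed, near the trajectory, \eqref{eq:vel} is an Euler step for \eqref{eq:flow} with a uniform error $o(h_j)$, and the discrete Gronwall inequality applies.

\subsection{Escape Velocity}
\begin{proof}[Proof of Theorem~\ref{thm:escape}]
Write $G_i=G(s_i)$. Let $n\ge k$, and assume \eqref{eq:cone} for the indices $k\le i<n$. These $\vv_i$ lie in $\Cc(\ve,\epsilon)$. Hence $\vw_n\in\vw_k+\Cc(\ve,\epsilon)$, and $\|\vr_i\|\ge G_i$ for $k\le i\le n$.

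For $k\le i<n$, put $q=G_i/G_{i+1}\in(0,1]$. The last inequality in \eqref{eq:cone} gives
\[
\frac2V\int_{s_i}^{s_{i+1}}G^{-3}\ge\frac{hG_i^2}{G_{i+1}^3}=\frac h{G_i}q^3 .
\]
Since $3(1-q)+q^3-1=(1-q)^2(2+q)\ge0$, it follows that
\[
\frac h{G_i}\le3h\Big(\frac1{G_i}-\frac1{G_{i+1}}\Big)+\frac2V\int_{s_i}^{s_{i+1}}G^{-3}.
\]
Sum over $k\le i<n$ and add $h/G_n\le3h/G_n$. By \eqref{eq:vel} and \eqref{eq:escape},
\[
\sum_{i=k}^n\|\vv_i-\vv_{i-1}\|\le\sum_{i=k}^n\frac h{G_i}\le\frac{3h}{G(0)}+\frac2V\int_0^\infty G^{-3}\le\epsilon V .
\]
So $\ve^T\vv_n\ge V/2$, and $s_{n+1}-s_n=h\|\vr_n\|^2\ve^T\vv_n\ge\frac12hVG_n^2$. This completes the induction. The last display also shows that $\vv_n$ has a nonzero limit. If $G$ is affine, then $G(s)=c(s+b)$ with $b,c>0$, and squaring applies to $\sigma_n=s_n+b$.
\end{proof}

\begin{lemma}\label{lem:cone}
Let $\ve$ be a unit vector, $c>0$ and $0<\epsilon\le\frac14$. Suppose that $\|\nabla f(\vx)\|\ge c\|\vx\|$ on $\Cc(\ve,2\epsilon)$. Suppose that $R=\|\vw_k\|$ and $V=\|\vv_{k-1}\|$ satisfy
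\begin{equation}\label{eq:launch}
\Big\|\frac{\vw_k}R-\ve\Big\|<\epsilon,\qquad \Big\|\frac{\vv_{k-1}}V-\ve\Big\|<\epsilon,\qquad \frac{6h}{cRV}+\frac4{c^3R^2V^2}<\epsilon .
\end{equation}
Then FRGD explodes. For $n\ge k$ we have $\vw_n\in\Cc(\ve,2\epsilon)$ and $\|\vw_n\|\ge\sigma_n$, where $\sigma_k=R/2$ and $\sigma_{n+1}\ge\sigma_n+\frac12hVc^2\sigma_n^2$.
\end{lemma}
\begin{proof}
Let $\tilde\ve=\vv_{k-1}/V$. For $\vx\in\Cc(\tilde\ve,\epsilon)$, we have $\vw_k+\vx\in\Cc(\ve,2\epsilon)$ and
\[
\|\vw_k+\vx\|\ge\tilde\ve^T(\vw_k+\vx)\ge R/2+\tilde\ve^T\vx .
\]
Apply Theorem~\ref{thm:escape} with $G(s)=c(R/2+s)$, and put $\sigma_n=R/2+s_n$.
\end{proof}

\subsection{Quadratic Functions}
The component of $\vu$ in the kernel of $\Ab$ never moves and does not affect the velocity. Multiplying $\vu$ by $s\neq0$ multiplies positions by $s$ and velocities by $1/s$. In the proofs of (a), (b) and (d), we may therefore restrict to the range of $\Ab$, assume that $\Ab$ is nonsingular, and normalize $\vu$.

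\begin{proof}[Proof of Theorem~\ref{thm:quad}(a)]
Take $\lambda<0$ with $\Pb_\lambda\vu\ne0$. By \eqref{eq:vel}, we have $\Pb_\lambda\vw_n=a_n\Pb_\lambda\vu$ and $\Pb_\lambda\vv_n=b_n\Pb_\lambda\vu$, where $a_0=1$, $b_{-1}=0$ and
\begin{equation}\label{eq:ab}
b_n=b_{n-1}+h|\lambda|a_n/\|\vr_n\|^2,\qquad a_{n+1}=a_n+h\|\vr_n\|^2b_n .
\end{equation}
Both sequences are positive and increasing, and $\|\vr_n\|\ge|\lambda|a_n\|\Pb_\lambda\vu\|>0$. Hence
\[
a_{n+1}\ge a_n+hb_0\lambda^2\|\Pb_\lambda\vu\|^2a_n^2,
\]
and $a_n$ grows doubly exponentially. So $\sum1/\|\vr_n\|<\infty$ and $\vv_n$ converges. The limit is nonzero because $b_n\ge b_0>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quad}(b)]
\emph{Step 1: regularization.} For a unit vector $\vz_0$, consider
\begin{equation}\label{eq:neumann}
\ddot\vz=-\Ab\vz+\nu\vz,\qquad \ddot y=\nu y,\qquad \dot\vv=y\vz,\qquad \nu=\vz^T\Ab\vz-\|\dot\vz\|^2,
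\end{equation}
with $\vz(0)=\vz_0$, $y(0)=1$, and $\dot\vz(0)$, $\dot y(0)$, $\vv(0)$ all zero. The first equation is C.~Neumann's classical system \cite{moser}: a particle on the unit sphere with potential $\frac12\vz^T\Ab\vz$. The others are linear. So the solution exists for all $t$ and is analytic in $(t,\vz_0)$.

The vector $y\dot\vz-\dot y\vz+\Ab\vv$ has derivative zero and vanishes at $t=0$. Its inner product with $\vz$ gives $\dot y=\vz^T\Ab\vv$. Therefore
\begin{equation}\label{eq:ids}
y^2=1+\vv^T\Ab\vv,\qquad\text{and}\qquad \frac d{dt}\frac{\vz}{y}=-\frac{\Ab\vv}{y^2}\quad\text{where }y\ne0 .
\end{equation}
Normalize $\|\Ab\vu\|=1$ and take $\vz_0=-\Ab\vu$. By \eqref{eq:ids}, the pair $\vw=-\Ab^{-1}\vz/y$ and $\vv$ solves \eqref{eq:flow} up to the first zero $T\le\infty$ of $y$.

\emph{Step 2: the bound on $T$.} The motion stays in the span of the vectors $\Pb_\lambda\vz_0$. There $\Ab$ has simple eigenvalues $-\gamma=\lambda_1<\lambda_2<\cdots$, and we use the corresponding coordinates. We have $\frac d{dt}(z_1\dot z_j-z_j\dot z_1)=(\lambda_1-\lambda_j)z_1z_j$. Together with $\|\vz\|=1$, this shows that Uhlenbeck's integral (see \cite{moser})
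\[
z_1^2-\sum_{j>1}\frac{(z_1\dot z_j-z_j\dot z_1)^2}{\lambda_j-\lambda_1}
\]
is constant. Hence $\theta^2\le z_1^2\le1$. By \eqref{eq:ids}, the function $\mu=\sqrt\gamma\,z_1v_1/y$ satisfies $\mu(0)=0$ and
\[
\frac{\dot\mu}{\sqrt\gamma}=z_1^2+\frac{\mu^2}{z_1^2}\ge
\begin{cases}\theta^2+\mu^2/\theta^2,&0\le\mu\le\theta^2,\\ 2\mu,&\theta^2\le\mu\le1,\\ 1+\mu^2,&\mu\ge1.\end{cases}
\]
As $\mu$ is finite on $[0,T)$, integration gives $\sqrt\gamma\,T\le\frac\pi4+\log\frac1\theta+\frac\pi4$.

As $t\uparrow T$, we have $\|\vw\|\to\infty$, and $\vv(T)^T\Ab\vv(T)=-1$ by \eqref{eq:ids}. So $\ve(0,\vu)$ is a direction of negative curvature. The zeros of $y$ are simple, since $y$ is a nontrivial solution of a linear second-order equation. By the implicit function theorem, $T$ and $\ve(0,\vu)$ are analytic in $\vu$.

\emph{Step 3: every direction of negative curvature occurs.} We realize the curves $\vv(t)$ as geodesics. (Kn\"orrer \cite{knorrer} gave a related correspondence between Neumann's system and geodesics on quadrics.) Let $\omega(\vv)=1+\vv^T\Ab\vv$ and $D=\{\omega>0\}$, a star-shaped open set. For a smooth $\chi>0$, the unit-speed geodesics of the metric $\|d\vv\|^2/\chi(\omega)$ on $D$ satisfy
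\begin{equation}\label{eq:geo}
\|\dot\vv\|^2=\chi(\omega),\qquad \frac d{dt}\frac{\dot\vv}{\chi(\omega)}=-\frac{\chi'(\omega)}{\chi(\omega)}\Ab\vv .
\end{equation}
For $\chi(\omega)=\omega$, \eqref{eq:ids} shows that the geodesics from the origin are exactly the curves $\vv(t)$ of \eqref{eq:neumann}, up to the first zero of $y$.

This metric is incomplete, so we modify it. Let $\gamma_0=\|\Ab^{-1}\|^{-1}$ and $\omega_0=\gamma_0/(\gamma_0+\|\Ab\|)$. Fix $\vb$ with $\vb^T\Ab\vb=-1$ and $0<s<1$, and put $\omega_1=\min(\omega_0,1-s^2)$. Take $\chi(\omega)=\omega\phi(\omega)$, where $\phi$ is smooth, positive and nondecreasing, proportional to $\omega$ near $0$, and equal to $1$ for $\omega\ge\omega_1/2$. The new metric is complete, because $\sqrt\chi=O(\omega)$ near $\partial D$ and $\sqrt\chi=O(1+\|\vv\|)$. By the Hopf--Rinow theorem, a shortest geodesic joins $0$ to $s\vb$. Its length is at most that of the straight segment, which is $\|\vb\|\arcsin s\le\frac\pi2\|\vb\|$.

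Consider a point of this geodesic where $\dot\omega=0$ and $\omega<\omega_0$. There \eqref{eq:geo} gives $\ddot\vv=-\chi'\Ab\vv$. Using $\chi'/\chi\ge1/\omega$ and $\|\Ab\vv\|^2\ge\gamma_0|\vv^T\Ab\vv|$, we get
\[
\tfrac12\ddot\omega=\dot\vv^T\Ab\dot\vv-\chi'\|\Ab\vv\|^2\le\chi\Big(\|\Ab\|-\gamma_0\frac{1-\omega}\omega\Big)<0 .
\]
So $\omega$ has no interior minimum below $\omega_0$, and $\omega\ge\omega_1$ along the geodesic. It is therefore a geodesic of the unmodified metric. Thus some solution of \eqref{eq:neumann} reaches $s\vb$ at a time $t\le\frac\pi2\|\vb\|$, with $y>0$ on $[0,t]$.

Let $s\uparrow1$ and pass to a subsequence along which $(t,\vz_0)$ converges. The limiting solution has $\vv(t)=\vb$, $y(t)=0$, and $y\ge0$ on $[0,t]$. Since the zeros of $y$ are simple, $t$ is the first one. Finally $\vz_0\in\Omega$, for otherwise $\vv(t)$ would have no component in a negative eigenspace. Hence $\ve(0,-\Ab^{-1}\vz_0)=\vb/\|\vb\|$.
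\end{proof}

The next lemma passes from the quadratic to nearby functions, uniformly in the learning rate.

\begin{lemma}\label{lem:stable}
Let $\vu_j\to\vu\in\Omega$, let $\alpha_j\in(0,\infty)$ tend to $\alpha\in[0,\infty]$, and let $\nabla f_j(\vx)\to\Ab\vx$ locally uniformly. Put $\ve=\ve(\alpha,\vu)$. Suppose that $\|\nabla f_j(\vx)\|\ge c\|\vx\|$ on $\Cc(\ve,2\epsilon)$ for all $j$, where $c>0$ and $0<\epsilon\le\frac14$. Then for all large $j$, FRGD on $f_j$ from $\vu_j$ with learning rate $\alpha_j$ explodes. Its iterates lie in the union of $\Cc(\ve,2\epsilon)$ and a ball independent of $j$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cone}, it suffices to find for large $j$ an index $k$ satisfying \eqref{eq:launch}, with the earlier iterates bounded independently of $j$.

If $0<\alpha<\infty$, part (a) shows that FRGD on the quadratic satisfies \eqref{eq:launch} at some $k$. Its gradients are nonzero, so the first $k$ steps on $f_j$ converge to those on the quadratic. The inequalities are strict, so the same $k$ works.

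If $\alpha=0$, part (b) gives $\|\vw(t)\|\to\infty$ and $\vv(t)\to\vv(T)\neq0$ as $t\uparrow T$. Since $\dot\vw$ is a positive multiple of $\vv$, also $\vw/\|\vw\|\to\ve$. So the flow satisfies \eqref{eq:launch} with $h=0$ at some $t<T$. By Euler approximation, $k=\lfloor t/h_j\rfloor$ works.

If $\alpha=\infty$, take $k=1$. Here $\vv_0=-h_j\vr_0/\|\vr_0\|^2$ and $\vw_1=\vu_j-h_j^2\vr_0$, with $\vr_0\to\Ab\vu$. Both directions tend to $\ve$, and $RV$ is of order $h_j^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quad}(c) and (d)]
Apply Lemma~\ref{lem:stable} with every $f_j$ equal to the quadratic. Its hypothesis holds for all small $\epsilon$, because $\Ab\ve\ne0$. It follows that $\ve(\alpha_j,\vu_j)\to\ve(\alpha,\vu)$. As $\ve(0,\cdot)$ and $\ve(\infty,\cdot)$ are continuous, $\ve$ is continuous on $[0,\infty]\times\Omega$. The claim about $\Pb_\lambda$ follows from \eqref{eq:ab} for $0<\alpha<\infty$. For $\alpha=0$ it follows from the analogous system $\dot b=|\lambda|a/\|\Ab\vw\|^2$, $\dot a=\|\Ab\vw\|^2b$, and for $\alpha=\infty$ from the definition. This proves (c).

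For (d), we first show that $\ve$ is analytic on $(0,\infty)\times\Omega$. In terms of $\vze_n=\vr_n/\|\vr_n\|^2$, the iteration reads
\[
\vze_{n+1}=\frac{(\vze_n^T\vze_n)\,(\vze_n+h\Ab\vv_n)}{(\vze_n+h\Ab\vv_n)^T(\vze_n+h\Ab\vv_n)},\qquad \vv_{n+1}=\vv_n-h\vze_{n+1}.
\]
A given orbit $(h,\vze_n,\vv_n)$ converges to a point $(h,0,\vv_\infty)$ with $\Ab\vv_\infty\ne0$. On a complex neighborhood of this point, the map is holomorphic and $\|\vze_{n+1}\|\le\frac12\|\vze_n\|$. On a smaller neighborhood its iterates therefore converge uniformly, and their limit is holomorphic. The orbit enters this neighborhood after finitely many analytic steps, which proves the claim.

If $\Ab$ has rank one, the only null subset of $S_\Ab$ is empty, so assume that the rank is at least two. Regard $\ve(\alpha,\cdot)$ as an odd analytic map from $\Sigma=S_\Ab\cap\Omega$ to $S_\Ab$. Call $\alpha\in[0,\infty]$ \emph{regular} if the Jacobian determinant of this map is nonzero somewhere. The set $\Sigma$ is connected or has two antipodal components. So for regular $\alpha$ the Jacobian is nonzero almost everywhere, and preimages of null sets are null.

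By Sard's theorem and the inverse function theorem, $\alpha$ is regular exactly when the image has an interior point. So $\infty$ is regular, and $0$ is regular by (b). Regularity is also an open condition in $[0,\infty]$. Indeed, by degree theory, a continuous map uniformly close to a diffeomorphism on a small closed ball still covers an open set, and (c) supplies the closeness. The set $\Fc$ of nonregular values is thus a compact subset of $(0,\infty)$.

Choose $\alpha_1\in(0,\infty)$ and $\vu_1\in\Sigma$ with nonzero Jacobian. The Jacobian at $\vu_1$ is an analytic function of $\alpha\in(0,\infty)$ that vanishes on $\Fc$ and not at $\alpha_1$. Hence $\Fc$ is finite.
\end{proof}

\subsection{Saddle Points}
\begin{proof}[Proof of Theorem~\ref{thm:saddle}]
Suppose that $\ve\in S_\Ab$ is not blocked. The function $(t,\vx)\mapsto\|\nabla f(\vw^*+t\vx)\|/t$ extends continuously to $t=0$ with value $\|\Ab\vx\|$, and it is positive on $[0,\infty)\times\{\ve\}$. By \eqref{eq:growth}, it is bounded away from zero for large $t$ and $\vx$ near $\ve$. By compactness, there is $c>0$ such that for all small $\epsilon'$,
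\begin{equation}\label{eq:clear}
\|\nabla f(\vw^*+\vx)\|\ge c\|\vx\|\quad\text{on }\Cc(\ve,2\epsilon').
\end{equation}
In particular, the blocked directions form a closed set.

Put $f_\delta(\vx)=\delta^{-2}f(\vw^*+\delta\vx)$. The points $\vx_n=(\vw_n-\vw^*)/\delta$ are the FRGD iterates of $f_\delta$ from $\vu$, with the same learning rate. As $\delta\to0$, we have $\nabla f_\delta(\vx)\to\Ab\vx$ locally uniformly. By \eqref{eq:clear}, $\|\nabla f_\delta(\vx)\|\ge c\|\vx\|$ on $\Cc(\ve,2\epsilon')$ for every $\delta$.

(a) If the claim fails, it fails along sequences $\delta_j\to0$ and $\alpha_j\to\alpha\in J$. The direction $\ve(\alpha,\vu)$ is not blocked, so Lemma~\ref{lem:stable} applies with some $\epsilon'<\epsilon/3$. For large $j$, FRGD therefore explodes, and each iterate lies within $O(\delta_j)$ of $\vw^*$ or in $\vw^*+\Cc(\ve(\alpha,\vu),2\epsilon')$. By continuity of $\ve$, this cone is contained in $\vw^*+\Cc(\ve(\alpha_j,\vu),\epsilon)$ for large $j$. This is a contradiction.

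(b) For fixed $\alpha$, the index $k$ in the proof of Lemma~\ref{lem:stable} does not depend on $\delta$, and $R$ and $V$ have positive limits as $\delta\to0$. Lemma~\ref{lem:cone} and squaring give $\log\|\vx_n\|\ge c_12^n$ for $n\ge n_1$, with $c_1>0$ and $n_1$ independent of $\delta$. The velocities for $f_\delta$ are uniformly bounded, by \eqref{eq:cone}. Also $\|\nabla f_\delta(\vx)\|\le C\|\vx\|$ for $\|\vx\|\le R_*/\delta$. Hence $\|\vx_{n+1}\|\le\|\vx_n\|+C'\|\vx_n\|^2$ until the exit, and $\log\|\vx_n\|\le c_22^n$ up to and including the exit step. Comparing both bounds with $\log(R_*/\delta)$ proves (b).

(c) By Theorem~\ref{thm:quad}(d), the set $\{\vu:\alpha\in\Ec(\vu)\}$ is null for each $\alpha\in[0,\infty]\setminus\Fc$. The first claim follows from (a) with $J=\{\alpha\}$ and dominated convergence. By Fubini's theorem, for almost every $\vu$ the closed set $\Ec(\vu)$ is null and contains neither $0$ nor $\infty$. Cover it by an open set $O\subset(0,\infty)$ of arbitrarily small $d\alpha/\alpha$-measure, and apply (a) with $J=[0,\infty]\setminus O$.

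(d) Let $\lambda<0$ be repeated. If some $\ve(\alpha,\vu)$ is blocked by a critical point $\bar\vw$, then Theorem~\ref{thm:quad}(c) shows that $\Pb_\lambda\vu$ is a multiple of $\Pb_\lambda(\bar\vw-\vw^*)$. This confines $\Pb_\lambda\vu$ to countably many lines in a space of dimension at least two. So $\Ec(\vu)$ is empty for almost every $\vu$, and (a) applies with $J=[0,\infty]$.
\end{proof}

\subsection{Strongly Convex Functions}
We work with \eqref{eq:newton} in the plane. Write $\rho=\|\vw\|$, $\ell=\det(\vw,\vw')$ and $E=\frac12\|\vw'\|^2-\frac12\rho^{-2}$. For $f_0=\frac12\|\vw\|^2$, both $\ell$ and $E$ are conserved, and
\begin{equation}\label{eq:cotes}
\rho'^2=2E+\frac{1-\ell^2}{\rho^2},\qquad \rho''=\frac{\ell^2-1}{\rho^3},\qquad (\rho^2)''=4E .
\end{equation}
So an orbit with $|\ell|<1$ and $\rho'\le0$ falls into the origin.

\begin{lemma}\label{lem:kick}
Consider a compact arc of an orbit of $f_0$ on which $\rho'\ne0$, and a sufficiently small disc about an interior point of the arc. There is a smooth $\psi$ supported in the disc with the following property. Replacing $f_0$ by $f_0+\sigma\psi$ changes the final values of $\ell$ and $E$ by $c_1\sigma+O(\sigma^2)$ and $c_2\ell\sigma+O(\sigma^2)$, where $c_1,c_2\ne0$.
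\end{lemma}
\begin{proof}
Let $\psi$ be a nonnegative bump function times the signed distance to the arc. On the arc, $\nabla\psi=\chi\,\vw'^\perp$, where $\perp$ is rotation by $\pi/2$, $\chi\ge0$ and $\chi\not\equiv0$. The force changes by
\[
-\sigma\rho^{-4}(\Ib-4\vw\vw^T/\rho^2)\nabla\psi+O(\sigma^2),
\]
and the orbit changes by $O(\sigma)$. We have $\det(\vw,\vw'^\perp)=\rho\rho'$ and $\vw^T\vw'^\perp=-\ell$. Integrating $\ell'$ and $E'$ therefore gives $c_1=-\int\chi\rho'\rho^{-3}d\tau$ and $c_2=-4\int\chi\rho'\rho^{-5}d\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Equation \eqref{eq:newton} is invariant under rotations and under the scaling $f\mapsto s^2f(\cdot/s)$, $(\vw,\vw')\mapsto(s\vw,\vw'/s)$. These symmetries preserve $f_0$, $\ell$ and bounds on the Hessian. For $|\ell|<1$, let $X_\ell$ be the state
\[
\vw=(1,0),\qquad \vw'=(-\sqrt{1-\ell^2},\ \ell),
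\]
which has $E=0$. Suppose that an orbit of $f_0$ falls into the origin with angular momentum $\ell$. By \eqref{eq:cotes}, its state at radius $s$, rescaled and rotated so that $\vw=(1,0)$, tends to $X_\ell$ as $s\to0$.

\emph{Step 1: gaining angular momentum.} Call $\psi\in C_c^\infty(\RR^2\setminus\{0\})$ admissible if $\|\nabla^2\psi\|\le\eta$. Call $\ell\in[0,1)$ attainable if, for some admissible $\psi$, the orbit of $f_0+\psi$ released from rest at $(1,0)$ falls into the origin with final angular momentum $\ell$. The value $0$ is attainable. We claim that the supremum $\ell^*$ of the attainable values is $1$.

Suppose that $\ell^*<1$. By Lemma~\ref{lem:kick}, there is an admissible $\psi^*$ supported in $\frac12<\rho<1$ such that the orbit of $f_0+\psi^*$ from $X_{\ell^*}$ crosses this annulus with $\rho'<0$ and leaves it with angular momentum in $(\ell^*,1)$. The same holds for all nearby initial states, and all these orbits then fall into the origin.

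Take an attainable $\ell$ close to $\ell^*$, with its $\psi$. Take $s$ so small that the disc of radius $s$ misses the support of $\psi$, and the orbit first enters this disc in a rescaled state close to $X_\ell$. Add to $\psi$ the correspondingly scaled and rotated copy of $\psi^*$. The supports are disjoint, so the sum is admissible. It attains a value above $\ell^*$, a contradiction.

\emph{Step 2: turning around.} Fix an attainable $\ell$ with $\ell^2>(1+\eta/2)^{-3}$, and its $\psi$. Choose a smooth nonincreasing function $m(\rho)$ that equals $1+\eta/2$ near $0$, equals $1$ for $\rho\ge\frac12$, and satisfies $|\rho\,dm/d\rho|\le\eta/2$. Let $f_1$ be the radial function with $\nabla f_1=m(\rho)\vw$ and $f_1=f_0$ for $\rho\ge\frac12$. Its Hessian has the eigenvalues $m$ and $m+\rho\,dm/d\rho$, both within $\eta$ of $1$. The orbit of $f_1$ from $X_\ell$ satisfies
\[
\rho''=\frac{\ell^2-m(\rho)^{-3}}{\rho^3},\qquad \rho'^2=2\int_\rho^\infty\frac{m(x)^{-3}-\ell^2}{x^3}\,dx .
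\]
The integral is positive for $\rho\ge\frac12$ and tends to $-\infty$ as $\rho\to0$. At its largest zero we have $m^{-3}<\ell^2$, because $m^{-3}$ is nondecreasing. So the orbit turns there with $\rho''>0$, and it recrosses the annulus $\frac12<\rho<1$ outwards with $E=0$.

\emph{Step 3: gaining energy.} In this annulus, the incoming and outgoing arcs are logarithmic spirals of opposite handedness. They meet in finitely many points. Apply Lemma~\ref{lem:kick} to the outgoing arc, in a disc that misses the incoming one. This gives a function $f_2$ with $\|\nabla^2f_2-\Ib\|\le\eta$ and $f_2=f_0$ for $\rho\ge1$, whose orbit from $X_\ell$ leaves the unit disc with $E>0$.

By \eqref{eq:cotes}, $\rho$ then grows linearly in $\tau$. The force is integrable, so $\vw'$ has a limit of norm $\sqrt{2E}$, and $\vw/\rho$ tends to its direction $\ve$. Hence at some finite time the state satisfies \eqref{eq:launch} with $h=0$, $c=1-\eta$ and $\epsilon=\frac14$. The same is true for initial states near $X_\ell$, and up to that time all these orbits stay in a fixed disc of radius $R_1>1$.

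\emph{Step 4: assembly.} Take $s$ so small that the disc of radius $sR_1$ misses the support of $\psi$, and the orbit of $f_0+\psi$ first reaches radius $s$ in a rescaled state near $X_\ell$. Let $f$ be $f_0+\psi$ plus the correspondingly scaled and rotated copy of $f_2-f_0$. For $d>2$, add half the squared norm of the remaining coordinates. Then $f$ is smooth with Lipschitz Hessian, $\|\nabla^2f-\Ib\|\le\eta$ and $\nabla f(0)=0$. Hence $\|\nabla f(\vw)\|\ge(1-\eta)\|\vw\|$ everywhere.

For $h=0$, the conditions \eqref{eq:launch} are invariant under scaling. So the FR flow of $f$ from $(1,0,\dots,0)$ satisfies them, for a suitable $\ve$, at some finite time $t$. By Euler approximation, FRGD satisfies \eqref{eq:launch} at $k=\lfloor t/h\rfloor$ for all small $h$ and all nearby starting points. By Lemma~\ref{lem:cone}, it explodes. Finally, the lower bound $\sigma_n$ of that lemma grows by at least a fixed multiple of $h$ at each step. So $\|\vr_n\|\ge(1-\eta)\sigma_n$ exceeds $\|\vr_0\|$ after $O(1/h)$ further steps.
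\end{proof}

\end{document}
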